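\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{scheme}{Scheme}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\title{Moment Encoding for Polynomial Losses:\\ The Asymptotically Optimal Storage--Download Tradeoff\\ for High Degree and Many Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moment encoding protects distributed gradient descent against stragglers by storing coded moments of the data at the workers. We ask how small this storage can be. The loss is an arbitrary real polynomial of degree at most $d$ in $k$ variables, and any $K$ of $N$ workers must supply its exact gradient, each sending at most $(1+\eps)k/K$ numbers. We let $k\to\infty$ and define the overhead as the storage of $K$ workers divided by the number of coefficients of the loss. For $\eps=0$, we show that the method of Maity, Rawat and Mazumdar, extended to degree $d$ and stripped of redundant entries, is optimal among all differentiable schemes. Its overhead tends to $d$ as $K$ grows. For every $\eps>0$, we construct linear schemes with overhead at most $1+1/\eps$, whatever $d$, $N$ and $K$ are. We also prove a converse for differentiable schemes. The optimal overhead tends to exactly $1+1/\eps$ as $d,K\to\infty$, and it is always within a factor of $5$ of $\min\{d,K,1+1/\eps\}$.
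\end{abstract}

\section{Introduction}
\label{sec:intro}

In distributed gradient descent, a master broadcasts a parameter $\theta\in\R^k$ and assembles the gradient from the replies of its workers. A few slow workers, called \emph{stragglers}, can hold up every step. Coding lets the master proceed once any $K$ of the $N$ workers have replied~\cite{Lee,Tandon}.

For the square loss, Maity, Rawat and Mazumdar~\cite{MRM} apply an erasure code to the rows of the second moment $X^TX$ of the data. With a maximum distance separable (MDS) code, each worker sends $k/K$ numbers, which is the least possible, and its storage does not depend on the number of samples. Their paper ends by asking what should be encoded for other losses in order to keep the overheads low.

Polynomial losses are the natural setting for this question. A loss such as $f(\theta)=\sum_i(y_i-\mathbf{x}_i^T\theta)^d$ is determined by the moments of the data up to order $d$. The same holds for the polynomial surrogates of the logistic and Poisson losses in~\cite{PASS}. The method of~\cite{MRM} extends directly: one encodes the $k$ partial derivatives of $f$. However, a typical coefficient of $f$ occurs in $d$ partial derivatives, so it is stored up to $d$ times. The stored quantities can be overlapped differently, but it is not clear that this can be done without a large increase in communication.

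\paragraph{Our contributions.}
Let each worker send at most $(1+\eps)k/K$ real numbers. Let $\rho_{d,N,K}(\eps)$ be the least possible storage of $K$ workers per coefficient of $f$, in the limit $k\to\infty$. The broadcast of $\theta$ and local arithmetic are not charged. Schemes may be nonlinear, but must be differentiable functions of the data. We prove the following.
\begin{itemize}
\item At minimum download, encoding the partial derivatives cannot be improved:
\[
\rho_{d,N,K}(0)=K\big(1-(1-1/K)^d\big).
\]
This tends to $d$ as $K\to\infty$.
\item Any fixed slack in the download removes the growth with the degree:
\[
\rho_{d,N,K}(\eps)\le 1+1/\eps\qquad\text{for all $d$, $N\ge K$ and $\eps>0$.}
\]
For example, doubling the download brings the overhead down to at most $2$ for every degree.
\item The constant is optimal: $\rho_{d,N,K}(\eps)\to 1+1/\eps$ as $d,K\to\infty$, uniformly in $N\geq K$. In terms of the download factor $c=1+\eps$, the limiting tradeoff is $1/\rho+1/c=1$. For all $d$ and $K$, our bounds agree within a factor of $5$.
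\end{itemize}

Most of the work is in the construction. A coefficient has to contribute to $d$ partial derivatives, and these are served by $d$ different groups of storage nodes. We store the coefficient once, inside a Reed--Solomon codeword, at yet another group. A negligible number of parities then expresses it, for each of the $d$ groups, through other coefficients whose codewords lie almost entirely within that group. The construction needs a very large dimension $k$, so it establishes a limit and is not a practical algorithm.

\paragraph{Comparison with other relevant works.}
The closest work is~\cite{MRM}, which treats $d=2$ and gives no lower bounds. Tradeoffs between storage and communication are known for gradient coding~\cite{YeAbbe} and for coded products of unstructured matrices~\cite{YMA}. They do not use the symmetry of a moment tensor. Al Daas et al.~\cite{AlDaas} do use it. For $d=3$ and no stragglers, they store one uncoded copy of the tensor on $K$ processors, each of which communicates $\Theta(k/K^{1/3})$ numbers. This corresponds to a download factor of order $K^{2/3}$. Our download factor at any fixed overhead above $1$ is independent of both $K$ and $d$. Their matching lower bound concerns uncoded algorithms and also charges for distributing $\theta$, so it does not apply here.

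Several ingredients of our proofs are known. Multiplying a packed Reed--Solomon codeword by a polynomial is standard in secure computation~\cite{FY}, private information retrieval~\cite{FGHK} and Lagrange coded computing~\cite{LCC}. The curve $1/\rho+1/c=1$ also appears in private retrieval from coded storage~\cite{CHY}. The difficulty here is that each item enters $d$ differently organized families of sums. Codes with availability~\cite{RPDV} give an item many disjoint recovery sets, but do not by themselves control the download for such sums. The matrix in Lemma~\ref{lem:Q} is the polynomial construction used for generalized Kneser graphs in~\cite{Haviv,GH}. We use it as an index code~\cite{BBJK}, with a placement over all subsets in the spirit of coded caching~\cite{MN}. Our converse combines a cut-set argument, as in~\cite{Dimakis}, with the constant rank theorem.

\paragraph{Organization.}
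Section~\ref{sec:model} gives the model and the baseline scheme. Section~\ref{sec:scheme} contains the construction, and Section~\ref{sec:lower} the lower bounds. Table~\ref{tab:notation} collects the main symbols.

\begin{table}[ht]
\caption{List of notation}
\label{tab:notation}
\centering\small
\begin{tabular}{|c|l|}
\hline
$k$, $d$ & Number of variables and degree of the loss\\ \hline
$P(k)$ & Number of nonconstant coefficients of the loss\\ \hline
$N$, $K$ & Number of workers and number of replies needed\\ \hline
$S$, $\beta$ & Numbers stored and numbers sent by one worker\\ \hline
$n$ & Number of virtual nodes that serve one partial derivative\\ \hline
$a$ & Number of coefficients packed into $n$ stored numbers\\ \hline
$b$ & Number of derivatives packed into $n$ transmitted numbers\\ \hline
$V$ & Total number of virtual nodes\\ \hline
\end{tabular}
\end{table}

\section{System model and background}
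\label{sec:model}

Fix integers $d\ge2$ and $N\ge K\ge1$, and write $[K]=\{1,\dots,K\}$. Let $\Fc_k$ be the space of real polynomials of degree at most $d$ in $k$ variables with zero constant term. Its dimension is
\[
P(k)=\binom{k+d}{d}-1=\frac{k^d}{d!}+O(k^{d-1}).
\]
In an \emph{$(S,\beta)$-scheme}, worker $j$ stores a vector $E_j(f)\in\R^S$, where $f\in\Fc_k$ is the loss. On receiving $\theta\in\R^k$, it replies with $A_j(E_j(f),\theta)\in\R^\beta$. For every set $\Sc\subseteq[N]$ of size $K$, the master has a decoder $D_\Sc$ such that
\begin{equation}
\label{eq:correct}
D_\Sc\Big(\big(A_j(E_j(f),\theta)\big)_{j\in\Sc},\ \theta\Big)=\nabla f(\theta)
\qquad\text{for all } f\in\Fc_k,\ \theta\in\R^k .
\end{equation}
Such a scheme runs exact gradient descent whenever there are at most $N-K$ stragglers per step. Some regularity is needed, since otherwise one real number could hold all the data.

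\begin{assumption}[Regularity]
\label{ass:reg}
Each $E_j$ is differentiable. For each fixed $\theta$, the maps $A_j(\cdot,\theta)$ and $D_\Sc(\cdot,\theta)$ are differentiable. The dependence on $\theta$ is arbitrary.
\end{assumption}

Let $S^*(k,\beta)$ be the least $S$ for which there is an $(S,\beta)$-scheme satisfying Assumption~\ref{ass:reg}. For $\eps\ge0$, the optimal \emph{overhead} is
\[
\rho_{d,N,K}(\eps)=\limsup_{k\to\infty,\ K\mid k}\ \frac{K\cdot S^*\big(k,\lfloor(1+\eps)k/K\rfloor\big)}{P(k)} .
\]
It is non-increasing in $\eps$.

\paragraph{Preliminary: Real cyclic Reed--Solomon codes.}
Let $L$ be odd. The points
\[
\big(\cos(2\pi\tau/L),\ \sin(2\pi\tau/L)\big),\qquad \tau\in\Z_L,
\]
are pairwise non-proportional. For $1\le j\le L$, let $\Rc_j$ be the space of functions $\Z_L\to\R$ obtained by evaluating the homogeneous bivariate polynomials of degree $j-1$ at these points. We use three properties.
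\begin{itemize}
\item \emph{Interpolation.} Arbitrary values at $j$ distinct points determine a unique member of $\Rc_j$. Indeed, these polynomials form a space of dimension $j$, and a nonzero one vanishes on at most $j-1$ lines through the origin.
\item \emph{Products.} If $u\in\Rc_j$, $u'\in\Rc_{j'}$ and $j+j'-1\le L$, then $uu'\in\Rc_{j+j'-1}$.
\item \emph{Shifts.} If $u\in\Rc_j$ and $\gamma\in\Z_L$, then $u(\cdot+\gamma)\in\Rc_j$, because a shift is a rotation of the plane.
\end{itemize}
Throughout, $G$ is an $N\times K$ real matrix in which any $K$ rows are independent, for instance a Vandermonde matrix with distinct nodes.

\subsection{The moment encoding method of~\cite{MRM} in degree $d$}

Suppose that $K\mid k$, and split $\nabla f$ into blocks $\nabla_1f,\dots,\nabla_Kf$ of $k/K$ polynomials each. Worker $j$ stores the polynomial vector $\sum_\kappa G_{j\kappa}\nabla_\kappa f$ and returns its value at $\theta$. Any $K$ replies determine $\nabla f(\theta)$. For $d=2$, this is Scheme~1 of~\cite{MRM}, except that the linear term of $f$ is also kept by the workers.

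The stored coefficients satisfy linear relations, as in the product-matrix codes of~\cite{RSK}. A worker needs to keep only an independent set of them.

\begin{proposition}
\label{prop:base}
If $K\mid k$, then $S^*(k,k/K)\le P(k)-P(k-k/K)$.
\end{proposition}

\begin{proof}
The $j$-th row of $G$ is nonzero, so worker $j$ holds the derivatives of $f$ along $k/K$ independent directions. The kernel of this linear map on $\Fc_k$ consists of the polynomials that are constant along those directions. It has dimension $P(k-k/K)$.
\end{proof}

\section{Encoding moments with overhead $1+1/\eps$}
\label{sec:scheme}

We first build a storage code on virtual nodes that never straggle. We then turn it into a scheme for $N$ workers. Fix odd positive integers $a,b$, an integer $n\ge a+b$, and an even integer $V\ge(d+1)n$. Put
\begin{equation}
\label{eq:varrho}
q=n-a-b+2,\qquad \varrho=\frac na+2dn\,e^{-q^2/(2n)} .
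\end{equation}
Note that $2\le q\le n$. The scheme will have download factor $n/b$ and overhead close to $\varrho$.

\subsection{A storage code that serves each item to $d$ groups}
\label{sec:inner}

Let $L=(V+1)ab$, which is odd. Let $\Gamma$, $\Gamma_a$ and $\Gamma_b$ be the subgroups of $\Z_L$ of orders $ab$, $a$ and $b$, so that $\Gamma_a,\Gamma_b\subseteq\Gamma$. We use the following objects.
\begin{itemize}
\item A \emph{node} is a coset of $\Gamma$ other than $\Gamma$ itself. The set $\Vc$ of nodes has size $V$. The node of a point $\tau\in\Z_L\setminus\Gamma$ is the coset containing it.
\item A \emph{label} is a set $\omega$ of $n$ points lying in $n$ distinct nodes. We write $\nu(\omega)$ for this set of nodes and $\Lambda$ for the set of labels. The group $\Gamma$ acts on $\Lambda$ by shifts. This action preserves $\nu$, and it is free because a label has at most one point in each node.
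\item A family $x$ of labels is \emph{separated} if their node sets are pairwise disjoint. We write $\nu(x)$ for the union of these sets.
\item An \emph{item} is a pair $(x,h)$, where $x$ is a separated set of $d$ labels and $h$ is a label with $\nu(h)\cap\nu(x)=\emptyset$. We call $h$ the \emph{home} of the item. The set of items is $I$.
\item A \emph{line} is a pair $(x',U)$, where $x'$ is a separated set of $d-1$ labels and $U$ is a set of $2n$ points in distinct nodes outside $\nu(x')$. The items on this line are $(x'\cup\{\omega\},U\setminus\omega)$, where $\omega$ ranges over the $n$-subsets of $U$.
\end{itemize}
Each line contains $\binom{2n}{n}$ items. Each item $(x,h)$ lies on exactly $d$ lines, namely $(x\setminus\{\omega\},\omega\cup h)$ for $\omega\in x$. The parities on a line come from the following matrix (cf.~\cite{Haviv,GH}).

\begin{lemma}
\label{lem:Q}
Let $|U|=2n$. There is a real matrix $Q$, with rows and columns indexed by the $n$-subsets of $U$, such that
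\begin{enumerate}
\item $Q(\omega,\omega)=1$ for all $\omega$;
\item if $\omega'\ne\omega$ and $Q(\omega,\omega')\neq0$, then $|\omega\setminus\omega'|\ge a+b-1$;
\item $\operatorname{rank}Q\le e^{-q^2/(2n)}\binom{2n}{n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Q(\omega,\omega')=\prod_{j=1}^{n-q}\big(1-|\omega\setminus\omega'|/j\big)$. The first two properties hold since $n-q=a+b-2$.

Each row is a polynomial of degree at most $n-q$ in the indicator vector of $\omega'$. It is therefore a combination of the functions $\chi_T(\omega')=\mathbf 1[T\subseteq\omega']$ with $|T|\le n-q$. On $n$-subsets we have
\[
\sum_{T'\supseteq T,\ |T'|=n-q}\chi_{T'}=\binom{n-|T|}{q}\chi_T ,
\]
so the functions with $|T|=n-q$ suffice. Hence
\[
\frac{\operatorname{rank}Q}{\binom{2n}{n}}\le\frac{\binom{2n}{n-q}}{\binom{2n}{n}}
=\prod_{j=0}^{q-1}\Big(1-\frac{2j+1}{n+1+j}\Big)
\le\exp\Big(-\sum_{j=0}^{q-1}\frac{2j+1}{2n}\Big)=e^{-q^2/(2n)}. \qedhere
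\]
\end{proof}

\begin{scheme}[Storage code on virtual nodes]
\label{sch:inner}
An array $F\in\R^I$ is stored as follows.
\begin{itemize}
\item \textbf{Codewords.} For each item $(x,h)$, let $u_{x,h}\in\Rc_a$ be determined by
\[
u_{x,h}(\gamma)=F(x,h-\gamma)\qquad\text{for all }\gamma\in\Gamma_a .
\]
For each $\tau\in h$, the node of $\tau$ stores $u_{x,h}(\tau)$. By the shift and interpolation properties,
\begin{equation}
\label{eq:share}
u_{x,h-\gamma}(\tau-\gamma)=u_{x,h}(\tau)\qquad\text{for all }\gamma\in\Gamma_a .
\end{equation}
The points $\tau$ and $\tau-\gamma$ have the same node. So the $a$ items $(x,h-\gamma)$ call for the same $n$ numbers at the same nodes, and these numbers are stored only once.
\item \textbf{Parities.} For each line $(x',U)$, fix a basis of the row space of its matrix $Q$. For each basis vector $\xi$, all $2n$ nodes that meet $U$ store
\[
\sum_{\omega\subset U,\ |\omega|=n}\xi(\omega)\,F(x'\cup\{\omega\},U\setminus\omega).
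\]
\end{itemize}
\end{scheme}

Call a linear form $\phi(F)$ \emph{deliverable to a label $\omega$} if there is a function $Y\in\Rc_n$, depending linearly on $F$, with two properties:
\begin{enumerate}
\item[(D1)] for each $\tau\in\omega$, the value $Y(\tau)$ is a fixed linear combination of the numbers stored at the node of $\tau$;
\item[(D2)] $Y(0)=\phi(F)$, and $Y(\gamma)=0$ for all $\gamma\in\Gamma_b\setminus\{0\}$.
\end{enumerate}
The forms deliverable to $\omega$ make up a vector space. The zeros in (D2) will let $b$ labels share the same $n$ transmitted numbers. Since $b\le n$, we can fix $\lambda_0\in\Rc_n$ with $\lambda_0(0)=1$ and $\lambda_0=0$ on $\Gamma_b\setminus\{0\}$.

\begin{lemma}
\label{lem:inner}
Scheme~\ref{sch:inner} stores at most $\varrho|I|$ numbers in total. For every item $(x,h)$ and every $\omega\in x$, the entry $F(x,h)$ is deliverable to $\omega$.
\end{lemma}

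\begin{proof}
By \eqref{eq:share}, the codewords take $n|I|/a$ numbers. There are $d|I|/\binom{2n}{n}$ lines, and each takes $2n\operatorname{rank}Q$ numbers. Lemma~\ref{lem:Q} now gives the storage bound.

Next we show that, for any item $(\tilde x,\tilde h)$ and any label $\omega$,
\begin{equation}
\label{eq:near}
|\omega\cap\tilde h|\ge a+b-1\quad\Longrightarrow\quad F(\tilde x,\tilde h)\text{ is deliverable to }\omega .
\end{equation}
The set $(\omega\setminus\tilde h)\cup(\Gamma_b\setminus\{0\})$ has at most $(n-a-b+1)+(b-1)=n-a$ points. It does not contain $0$, because labels avoid $\Gamma$. So some $\lambda\in\Rc_{n-a+1}$ vanishes on this set and has $\lambda(0)=1$. Take $Y=\lambda\,u_{\tilde x,\tilde h}\in\Rc_n$. For $\tau\in\omega\cap\tilde h$, the value $Y(\tau)$ is a fixed multiple of a number stored at the node of $\tau$. For $\tau\in\omega\setminus\tilde h$, it is zero. This gives (D1). Property (D2) holds because $u_{\tilde x,\tilde h}(0)=F(\tilde x,\tilde h)$.

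Now let $\omega\in x$, and put $x'=x\setminus\{\omega\}$ and $U=\omega\cup h$. For an $n$-subset $\omega'$ of $U$, write $F_{\omega'}=F(x'\cup\{\omega'\},U\setminus\omega')$. Then
\[
F(x,h)=F_\omega=\sum_{\omega'}Q(\omega,\omega')F_{\omega'}-\sum_{\omega'\ne\omega}Q(\omega,\omega')F_{\omega'} .
\]
The first sum is a combination of the parities of this line, so every node in $\nu(\omega)$ can compute it. Multiplying it by $\lambda_0$ shows that it is deliverable to $\omega$. In each nonzero term of the second sum, the home $U\setminus\omega'$ meets $\omega$ in $|\omega\setminus\omega'|\ge a+b-1$ points. So that term is deliverable to $\omega$ by \eqref{eq:near}.
\end{proof}

\subsection{Exact computation of the gradient with stragglers}
\label{sec:outer}

An erasure code commutes with the workers' computation if all the uncoded parts of the data undergo the \emph{same} linear map. We arrange this by making $K$ colored copies of every node.

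Index the variables by triples $z=(\omega,\alpha,\pi)$. Here $\omega\in\Lambda$ is a label, $\alpha\in[K]^{\nu(\omega)}$ is a coloring of its nodes, and $\pi\in[p]$ is a repetition index. Thus $k=|\Lambda|K^np$. A monomial is \emph{regular} if it is a product of $d$ variables whose labels have pairwise disjoint node sets. Let $f_{\rm irr}$ be the sum of the terms of $f$ that are not regular.

For a separated set $x$ of $d$ labels, let $\Hc_x$ be the set of its possible homes. Its size $H=\binom{V-dn}{n}(ab)^n$ does not depend on $x$. Take $p$ to be a multiple of $HK^{V-dn}$, and put $R=p^d/(HK^{V-dn})$. For each $x$, fix a bijection
\[
\Pi_x:\ \Hc_x\times[K]^{\Vc\setminus\nu(x)}\times[R]\ \longrightarrow\ [p]^x .
\]
For an item $(x,h)$, a coloring $\sigma\in[K]^\Vc$ and $i\in[R]$, define the monomial
\begin{equation}
\label{eq:mu}
\mu(x,h,\sigma,i)=\prod_{\omega\in x}\theta_{(\omega,\ \sigma|_{\nu(\omega)},\ \pi_\omega)},
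\qquad\text{where }(\pi_\omega)_{\omega\in x}=\Pi_x\big(h,\sigma|_{\Vc\setminus\nu(x)},i\big).
\end{equation}
Every regular monomial arises exactly once in this way. Its labels and colors determine $x$ and $\sigma|_{\nu(x)}$, and its repetition indices determine $h$, $i$ and the rest of $\sigma$. Let $F_{\sigma,i}(x,h)$ be the coefficient of $\mu(x,h,\sigma,i)$ in $f$.

\begin{scheme}[Moment encoding with download factor $n/b$]
\label{sch:outer}
\leavevmode
\begin{itemize}
\item \textbf{Parts.} Form vectors $s_1,\dots,s_K$ as follows. Apply Scheme~\ref{sch:inner} to each array $F_{\sigma,i}$, and put the numbers stored at node $v$ into $s_{\sigma(v)}$. In addition, for each variable $z=(\omega,\alpha,\pi)$ and each $v\in\nu(\omega)$, put the coefficients of $\partial f_{\rm irr}/\partial\theta_z$ into $s_{\alpha(v)}$. Here we list only the coefficients of those monomials $\mu'$ of degree at most $d-1$ for which $\theta_z\mu'$ is not regular. The others are zero.

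\item \textbf{Messages.} Let $Y_{x,h,\omega}[F]\in\Rc_n$ deliver $F(x,h)$ to $\omega$, as in Lemma~\ref{lem:inner}. Given $\theta$, define for each variable $z=(\omega,\alpha,\pi)$
\begin{equation}
\label{eq:Yz}
Y_z=\sum_{(x,h,\sigma,i):\ \theta_z\mid\mu(x,h,\sigma,i)}
\frac{\partial\mu(x,h,\sigma,i)}{\partial\theta_z}(\theta)\;Y_{x,h,\omega}[F_{\sigma,i}]
\;+\;\frac{\partial f_{\rm irr}}{\partial\theta_z}(\theta)\;\lambda_0 .
\end{equation}
Choose one label from each $\Gamma_b$-orbit in $\Lambda$, and call $z$ a \emph{leader} if its label is chosen. For a leader $z=(\omega,\alpha,\pi)$, put $z_\gamma=(\omega-\gamma,\alpha,\pi)$ and
\[
W_z(\tau)=\sum_{\gamma\in\Gamma_b}Y_{z_\gamma}(\tau-\gamma).
\]
The messages are the numbers $W_z(\tau)$, for leaders $z$ and points $\tau\in\omega$. If $v$ is the node of $\tau$, the message $W_z(\tau)$ is placed in a vector $m_{\alpha(v)}$.

\item \textbf{Workers.} Lemma~\ref{lem:outer} below gives one matrix $A(\theta)$ with $m_\kappa=A(\theta)s_\kappa$ for all $\kappa\in[K]$. Worker $j$ stores $\sum_\kappa G_{j\kappa}s_\kappa$. It multiplies this vector by $A(\theta)$ and so returns $\sum_\kappa G_{j\kappa}m_\kappa$.

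\item \textbf{Master.} From any $K$ replies, the master solves for $m_1,\dots,m_K$. It interpolates each $W_z$ in $\Rc_n$ and outputs $W_z(\gamma)$ as the derivative with respect to $\theta_{z_\gamma}$, for $\gamma\in\Gamma_b$.
\end{itemize}
\end{scheme}

\begin{lemma}
\label{lem:outer}
The vectors $s_\kappa$ have a common length $S$, and the vectors $m_\kappa$ have a common length $\beta$. Their entries can be ordered so that $m_\kappa=A(\theta)s_\kappa$, where $A(\theta)$ depends on neither $\kappa$ nor $f$. Scheme~\ref{sch:outer} is an $(S,\beta)$-scheme, and as $p\to\infty$,
\[
\beta=\frac nb\cdot\frac kK,\qquad KS\le\varrho P(k)+\frac{d^2n^3}{V}k^d+O(k^{d-1}).
\]
\end{lemma}

\begin{proof}
\emph{Each message uses one part.} Consider a message $W_z(\tau)$ with $z=(\omega,\alpha,\pi)$, and let $v$ be the node of $\tau$. For $\gamma\in\Gamma_b$, the point $\tau-\gamma$ belongs to the label $\omega-\gamma$ and also has node $v$. By (D1), each term of the sum \eqref{eq:Yz} for $Y_{z_\gamma}(\tau-\gamma)$ is a combination of the numbers stored at $v$ for one array $F_{\sigma,i}$. The divisibility condition forces $\sigma(v)=\alpha(v)$, so these numbers lie in $s_{\alpha(v)}$. So do the coefficients of $\partial f_{\rm irr}/\partial\theta_{z_\gamma}$.

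\emph{The map is the same for all parts.} Every stored number and every message comes with a node $v$ and a coloring, either $\sigma$ or $\alpha$. The color of $v$ selects the part. Use all the remaining indices, including $v$ and the colors of the other nodes, as the position within the part. The set of positions is then the same in every part. For the irregular terms, this is because the list of monomials $\mu'$ depends only on the label of $z$.

In the expression for $W_z(\tau)$, replace $\alpha(v)$ and every $\sigma(v)$ by another color. Each term has $\omega-\gamma\in x$, so $v\in\nu(x)$. Hence the arguments of $\Pi_x$ in \eqref{eq:mu} do not change. Since $x$ is separated, $v$ is not a node of any other label in $x$. So the only variable of $\mu(x,h,\sigma,i)$ that changes is $\theta_{z_\gamma}$, which becomes the recolored variable. The terms of the two messages therefore correspond one to one, with equal factors $\partial\mu/\partial\theta_{z_\gamma}$. The combinations in (D1) do not involve colors. For the irregular terms, the coefficient of $\mu'$ is multiplied by $\mu'(\theta)\lambda_0(\tau-\gamma)$ in both messages. This proves that $A(\theta)$ does not depend on $\kappa$.

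\emph{Correctness.} By (D2), $Y_z(0)=\partial f/\partial\theta_z$ at $\theta$, and $Y_z$ vanishes on $\Gamma_b\setminus\{0\}$. Thus $W_z(\gamma)=Y_{z_\gamma}(0)$ for $\gamma\in\Gamma_b$. By the shift property $W_z\in\Rc_n$, so its $n$ values on $\omega$ determine it. Since $\Gamma_b$ acts freely, every variable is $z_\gamma$ for exactly one leader $z$ and one $\gamma$.

\emph{Counting.} There are $k/b$ leaders with $n$ messages each, which gives $\beta$. By Lemma~\ref{lem:inner}, the arrays take at most $\varrho$ numbers per regular monomial, hence at most $\varrho P(k)$ in total. The irregular terms take $n$ numbers for each pair $(z,\mu')$ with $\theta_z\mu'$ not regular. There are $O(k^{d-1})$ pairs with $\deg\mu'\le d-2$. The pairs with $\deg\mu'=d-1$ inject into the ordered $d$-tuples of variables in which two labels share a node. Two independent uniform labels share a node with probability at most $n^2/V$. So there are at most $d^2n^2k^d/V$ such tuples.
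\end{proof}

\begin{theorem}
\label{thm:upper}
For all $d\ge2$, $N\ge K\ge1$ and $\eps>0$,
\[
\rho_{d,N,K}(\eps)\le1+\frac1\eps .
\]
The bound is approached by schemes that are linear in $f$ and whose decoders do not depend on $\theta$.
\end{theorem}

\begin{proof}
Suppose first that $n,a,b$ are fixed with $n/b<1+\eps$. For fixed $V$, Scheme~\ref{sch:outer} exists in every dimension that is a multiple of a certain integer. Any other $k$ can be raised to such a dimension by adding a bounded number of unused variables. Since $n/b<1+\eps$, each worker still sends at most $(1+\eps)k/K$ numbers when $k$ is large. Lemma~\ref{lem:outer} gives
\[
\rho_{d,N,K}(\eps)\le\varrho+\frac{d!\,d^2n^3}{V}.
\]
Letting $V\to\infty$, we obtain $\rho_{d,N,K}(\eps)\le\varrho$.

Now let $n\to\infty$. Take $b$ to be the least odd integer greater than $n/(1+\eps)$, and $a$ to be the greatest odd integer not exceeding $n-b-n^{2/3}$. Then $a/n\to\eps/(1+\eps)$ and $q\ge n^{2/3}$. By \eqref{eq:varrho}, $\varrho\to1+1/\eps$.
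\end{proof}

\begin{remark}
Lemma~\ref{lem:outer} shows that the replies form, coordinate by coordinate, codewords of the code generated by $G$. One may therefore replace $G$ by a systematic LDPC generator and decode iteratively, as in~\cite{MRM}, with the same $S$ and $\beta$. Each partial derivative uses only the vectors $m_\kappa$ named by its $n$ colors. If the decoder misses a fraction $\eta$ of these $K$ vectors, then at least a fraction $1-n\eta$ of the partial derivatives is still recovered exactly.
\end{remark}

\section{Lower bounds on the storage}
\label{sec:lower}

The bounds in this section use only one set of $K$ workers, so they hold even without stragglers. We first show that a space of polynomials whose gradients have low rank at every point must be small.

\begin{lemma}
\label{lem:rank}
Let $\mathcal W\subseteq\Fc_k$ be a subspace. Suppose that $\{\nabla g(\theta):g\in\mathcal W\}$ has dimension at most $r$ for every $\theta\in\R^k$. Then $\dim\mathcal W\le P(r)$.
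\end{lemma}

\begin{proof}
Let $\Phi:\R^k\to\R^{\dim\mathcal W}$ be the map whose coordinates are a basis of $\mathcal W$. Let its Jacobian attain its largest rank $r'\le r$ at $\theta_0$. The rank is then constant near $\theta_0$. By the constant rank theorem, $\Phi$ maps a neighborhood of $\theta_0$ onto a manifold of dimension $r'$.

Let $T$ be a complement of the kernel of the Jacobian at $\theta_0$, so that $\dim T=r'$. Near $\theta_0$, the restriction of $\Phi$ to $\theta_0+T$ is a local diffeomorphism into that manifold. Hence $\Phi(O)\subseteq\Phi(\theta_0+T)$ for some neighborhood $O$ of $\theta_0$.

Every $g\in\mathcal W$ is a linear function of $\Phi$. If $g$ is constant on $\theta_0+T$, then it is constant on $O$, and so $g=0$. Therefore $g\mapsto g(\theta_0+\cdot)|_T-g(\theta_0)$ embeds $\mathcal W$ into a copy of $\Fc_{r'}$.
\end{proof}

\begin{theorem}
\label{thm:lower}
Every $(S,\beta)$-scheme that satisfies Assumption~\ref{ass:reg} obeys
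\[
(K-t)\,S\ \ge\ P(k)-P(t\beta)\qquad\text{for } t=0,1,\dots,K-1 .
\]
In particular, if $K\mid k$, then $S^*(k,k/K)=P(k)-P(k-k/K)$.
\end{theorem}

\begin{proof}
Take $\Sc=[K]$ and differentiate \eqref{eq:correct} with respect to $f$ at a fixed $f_0$. The right-hand side is linear in $f$, so the chain rule gives
\begin{equation}
\label{eq:lin}
\nabla g(\theta)=\sum_{j=1}^K D'_j(\theta)\,A'_j(\theta)\,E'_j\,g\qquad\text{for all } g\in\Fc_k,\ \theta\in\R^k .
\end{equation}
Here $E'_j:\Fc_k\to\R^S$ is linear and independent of $\theta$. The matrices $A'_j(\theta)$ and $D'_j(\theta)$ have sizes $\beta\times S$ and $k\times\beta$.

Let $\mathcal W=\bigcap_{t<j\le K}\ker E'_j$. Then $\dim\mathcal W\ge P(k)-(K-t)S$. For $g\in\mathcal W$, the vector $\nabla g(\theta)$ lies in the span of the $t\beta$ columns of $D'_1(\theta),\dots,D'_t(\theta)$. Lemma~\ref{lem:rank} gives $\dim\mathcal W\le P(t\beta)$, which proves the inequality. The last claim follows from the case $t=K-1$ and Proposition~\ref{prop:base}.
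\end{proof}

\begin{remark}
The proof needs \eqref{eq:correct} only on an open set of polynomials, so it applies to the losses $\sum_i(y_i-\mathbf{x}_i^T\theta)^d$ with at least $P(k)$ samples. Indeed, powers of affine forms span $\Fc_k$ modulo constants. Choose $P(k)$ samples whose powers form a basis, and rescale each by a positive factor. The resulting losses fill an open set. Also, if the master stores $S_0$ numbers that depend differentiably on $f$, the same proof loses only $S_0$ from the right-hand side. Keeping $X^T\mathbf y$ at the master, as in~\cite{MRM}, thus does not change our bounds on the overhead.
\end{remark}

We can now state the tradeoff.

\begin{theorem}
\label{thm:main}
Let $d\ge2$ and $N\ge K\ge1$. The optimal overhead of schemes satisfying Assumption~\ref{ass:reg} has the following properties.
\begin{enumerate}
\item $\rho_{d,N,K}(0)=K\big(1-(1-1/K)^d\big)$.
\item For each $\eps>0$, we have $\rho_{d,N,K}(\eps)\to1+1/\eps$ as $\min\{d,K\}\to\infty$, uniformly in $N$.
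\item For each $\eps>0$,
\[
\tfrac15\min\{d,K,1+1/\eps\}\ \le\ \rho_{d,N,K}(\eps)\ \le\ \min\{d,K,1+1/\eps\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 follows from the last claim of Theorem~\ref{thm:lower}. It implies $\rho_{d,N,K}(\eps)\le\min\{d,K\}$. Together with Theorem~\ref{thm:upper}, this gives the upper bounds in parts 2 and 3.

For the lower bounds, let $0<\delta<1$ and $t=\lfloor K(1-\delta)/(1+\eps)\rfloor$. Then $t<K$ and $t\beta\le(1-\delta)k$. Moreover, $(K-t)/K\le(\eps+\delta)/(1+\eps)+1/K$. Letting $k\to\infty$ in Theorem~\ref{thm:lower} gives
\[
\rho_{d,N,K}(\eps)\ \ge\ \frac{1-(1-\delta)^d}{\dfrac{\eps}{1+\eps}+\delta+\dfrac1K}\,.
\]
The choice $\delta=d^{-1/2}$ proves part 2. For $\delta=1/d$, the numerator is at least $1-1/e>3/5$ and the denominator is at most $3/\min\{d,K,1+1/\eps\}$. This proves part 3.
\end{proof}

\paragraph{Sparsity of the decoder.}
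Cheap decoding is a main concern of~\cite{MRM}. In Scheme~\ref{sch:outer}, once the erasures are corrected, each partial derivative is a combination of $n$ messages. Fix $\eps>0$ and a target overhead above $1+1/\eps$. We can then keep $q/n$ bounded away from zero, and \eqref{eq:varrho} shows that $n=O(\log d)$ suffices. A sampling argument in the style of Katz and Trevisan~\cite{KT} shows that this order is needed.

\begin{proposition}
\label{prop:local}
Let $N=K$, and let Assumption~\ref{ass:reg} hold. Suppose that each partial derivative is decoded from the replies of a set of at most $r$ workers, and that this set does not depend on $f$ or $\theta$. Then, for any $\beta$ and as $k\to\infty$,
\[
\frac{KS}{P(k)}\ \ge\ \frac{1-1/e-o(1)}{d^{-1/r}+r/K}.
\]
Hence bounded overhead requires $r=\Omega(\log d)$ when $K\ge d$.
\end{proposition}

\begin{proof}
Let $J$ be a uniformly random set of $\ell=\min\{K,\lceil Kd^{-1/r}\rceil+r-1\}$ workers. A given set of at most $r$ workers lies in $J$ with probability at least $1/d$. This is clear if $\ell=K$, and otherwise the probability is at least $((\ell-r+1)/K)^r$. So some $J$ decodes at least $k/d$ partial derivatives. By \eqref{eq:lin}, the polynomials in $\bigcap_{j\in J}\ker E'_j$ do not involve the corresponding variables. Thus
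\[
\ell S\ge P(k)-P(k-\lceil k/d\rceil)\ge\big(1-1/e-o(1)\big)P(k).
\]
The bound follows since $\ell\le Kd^{-1/r}+r$.
\end{proof}

\paragraph{Conclusion and future directions.}
At minimum download, the moment encoding of~\cite{MRM} has optimal storage among differentiable schemes once its redundant entries are removed. With download factor $1+\eps$ and in high dimension, the overhead can be kept at $1+1/\eps$ for every degree, and no smaller constant works for all $d$ and $K$.

Our bounds do not give the exact overhead for fixed $d$ and $K$ when $\eps>0$. For the square loss, Theorem~\ref{thm:upper} can improve on the baseline only when $\eps>1$. We have not bounded the workers' arithmetic or the numerical conditioning of Scheme~\ref{sch:outer}. It would be useful to know how much of the saving survives in moderate dimension and at finite precision.

\end{document}
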